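\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\par\medskip\noindent\textbf{Proof}\par\smallskip}{\hfill$\Box$\par\medskip}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
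\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{Directed Transfer Function Asymptotics\\ from Two Algebraic Identities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the limit laws found by Baccal\'a, Takahashi and Sameshima \cite{BTS} for three forms of \textit{directed transfer function} (DTF): asymptotic normality with an explicit variance and, under the null hypothesis, convergence to a weighted sum of at most two $\chi^2_1$ variables. Two exact identities replace the first and second order delta methods and all the accompanying matrix calculus. The constants then come from the moments of a product of two independent scalars and the variance of one quadratic form. The proof gives the $\chi^2_1$ weights in closed form and shows exactly when one of them vanishes, which corrects a remark in \cite{BTS} about first order models.
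\end{abstract}

\section{Introduction}
\label{sec:intro}

\textit{Directed transfer function} (DTF) \cite{KB} measures, at each frequency, how much of one time series originates in another, whatever path the signal takes. Its variants include \textit{directed coherence} (DC) \cite{DC} and \textit{information DTF} ($\iota$DTF) \cite{Info}.

A significance level for DTF was given by Eichler \cite{Eichler}. The corresponding theory for \textit{partial directed coherence} (PDC) appears in \cite{Schelter,Tak07,PDC13}. Baccal\'a, Takahashi and Sameshima \cite{BTS} (see also \cite{BTS16}) obtained both confidence intervals and null distributions for the three DTF forms together. They stack the transfer matrix into $2K^2$ real coordinates and differentiate a ratio of quadratic forms by means of Kronecker products and commutation matrices. Under the null hypothesis they go on to a Hessian, a Cholesky factorization and a rank bound. Later work by Rezaei and coworkers \cite{RezaeiThesis,Rezaei} addresses the cost of evaluating the resulting formulas. Recent treatments of related measures also proceed by the delta method \cite{GB,Reiter}.

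In this paper the results of \cite{BTS} are proved without differentiation or stacking. One identity expresses the error of a matrix inverse and another the error of a ratio. Beyond elementary probability, only the ergodic theorem and the central limit theorem for stationary martingale differences are quoted. In particular, the limit law of the fitted autoregression, which \cite{BTS} imports, is included in the proof.

Sec.~\ref{sec:prelim} fixes the model and Sec.~\ref{sec:results} summarizes the results. Two examples are worked out in Sec.~\ref{sec:illustr}, and Sec.~\ref{sec:discuss} compares the argument with earlier ones. Formal statements and proofs are in the Appendix, which ends by checking that the constants are those of \cite{BTS}.

\section{Background}
\label{sec:prelim}

Let $\bx(n)\in\mathbb{R}^K$ be the stationary solution of
\begin{equation}
\label{eq:model}
\bx(n)=\sum_{l=1}^p\bA(l)\bx(n-l)+\bw(n)=\bB\by(n)+\bw(n),
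\end{equation}
where $\bB=[\bA(1)\,\dots\,\bA(p)]$ and the column $\by(n)$ lists $\bx(n-1),\dots,\bx(n-p)$. We make the usual assumptions, which are left implicit in \cite{BTS}. The model is stable, meaning that $\det(\bI-\sum_l\bA(l)z^l)\ne0$ for $|z|\le1$. The $\bw(n)$ are independent and identically distributed, with zero mean, positive definite covariance $\Sig=[\sigma_{kl}]$ and finite fourth moments. The variance formula of \cite{BTS} corresponds to Gaussian $\bw(n)$.

By stability, $\by(n)$ is a linear function of $\bw(n-1),\bw(n-2),\dots$, so it has zero mean and is independent of $\bw(n)$. Its covariance $\Gam$ is positive definite, because the most recent lag in any nontrivial combination of its entries contributes an innovation that is independent of the rest.

Writing $\langle f\rangle=n_s^{-1}\sum_{n=1}^{n_s}f(n)$ for an average over $n_s$ observations, the least squares estimates are
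\begin{equation}
\label{eq:ls}
\hat\Gam=\langle\by\by^T\rangle,\qquad
\hat\bB=\langle\bx\by^T\rangle\hat\Gam^{-1},\qquad
\hat\Sig=\langle(\bx-\hat\bB\by)(\bx-\hat\bB\by)^T\rangle .
\end{equation}
Other estimators and other innovation processes are covered by Remark~\ref{rem:general}.

Fix a source $j$, a target $i$ and a frequency $|\lambda|\le 1/2$. With $\mathbf{j}=\sqrt{-1}$ and $z=e^{-\mathbf{j}2\pi\lambda}$, put
\begin{equation}
\label{eq:H}
\bF=[z\bI\;\;z^2\bI\;\dots\;z^p\bI]^T,\qquad
\bH=(\bI-\bB\bF)^{-1},\qquad
\bh=\bH^T\be_i .
\end{equation}
Here $\be_k$ is the $k$-th unit vector, so $\bh$ holds row $i$ of the transfer matrix $\bH$. The symbols $^T$, $^*$ and $^H$ denote transpose, conjugate and conjugate transpose. The squared DTF from $j$ to $i$ is
\begin{equation}
\label{eq:dtf}
\rho=|\gamma_{ij}(\lambda)|^2=\frac{s^2|H_{ij}|^2}{d},
\qquad d=\bh^H\bS\bh>0,
\end{equation}
with $s^2$ and $\bS$ as in Table~\ref{tab:forms}. A hat on these quantities means that $\hat\bB,\hat\Sig$ replace $\bB,\Sig$.

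\begin{table}[ht]
\centering
\caption{The three forms of \eqref{eq:dtf}, and the matrix $\bM$ used in \eqref{eq:variance}}
\label{tab:forms}
\smallskip
\begin{tabular}{lccc}
\hline\noalign{\smallskip}
form & $s^2$ & $\bS$ & $\bM$\\
\noalign{\smallskip}\hline\noalign{\smallskip}
DTF & $1$ & $\bI$ & $\mathbf{0}$\\[3pt]
DC & $\sigma_{jj}$ & $\diag(\sigma_{11},\dots,\sigma_{KK})$ &
$|H_{ij}|^2\be_j\be_j^T-\rho\diag(|H_{i1}|^2,\dots,|H_{iK}|^2)$\\[3pt]
$\iota$DTF & $\sigma_{jj}$ & $\Sig$ &
$|H_{ij}|^2\be_j\be_j^T-\rho\re(\bh\bh^H)$\\
\noalign{\smallskip}\hline
\end{tabular}
\end{table}

These are the forms analysed in the Appendix of \cite{BTS}. Table~1 of that paper prints $\sigma_{ii}$ instead of $\sigma_{jj}$. Our statements and proofs also hold for that reading once $\be_j\be_j^T$ is changed to $\be_i\be_i^T$ in $\bM$.

\section{Result Overview}
\label{sec:results}

Both limit laws are expressed through two scalar functions of $\bv\in\mathbb{C}^K$. With $\bu=\bF\bH\bv$, they are
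\begin{equation}
\label{eq:VP}
V(\bv)=(\bh^H\Sig\bh)(\bu^H\Gam^{-1}\bu),\qquad
P(\bv)=(\bh^T\Sig\bh)(\bu^T\Gam^{-1}\bu).
\end{equation}

\subsection{Confidence Intervals}

Let $\bQ=s^2\be_j\be_j^T-\rho\bS$. Proposition~\ref{prop:normal} shows that
\begin{equation}
\label{eq:confidence}
\sqrt{n_s}\,(\hat\rho-\rho)\tod\cN(0,\gamma^2),
\end{equation}
where
\begin{equation}
\label{eq:variance}
\gamma^2=\frac{2V(\bQ\bh^*)+2\re P(\bQ\bh^*)+\var(\bw^T\bM\bw)}{d^2}
\end{equation}
and $\bw$ is one innovation vector. The last term in the numerator is due to estimating $\Sig$. It equals $2\tr[(\bM\Sig)^2]$ in the Gaussian case.

\subsection{Null Hypothesis Test}

Under $H_0:\rho=0$ we have $\bQ\bh^*=\mathbf{0}$ and $\bM=\mathbf{0}$, so \eqref{eq:confidence} is degenerate. Proposition~\ref{prop:null} gives
\begin{equation}
\label{eq:null}
n_s\,d\,\hat\rho\tod l_1\chi^2_1+l_2\chi^2_1,\qquad
l_{1,2}=\frac{s^2}{2}\bigl(V(\be_j)\pm|P(\be_j)|\bigr),
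\end{equation}
with independent $\chi^2_1$ variables. The number $q$ of nonzero weights is thus at most two, and it is one for $\lambda\in\{0,\pm1/2\}$. Corollary~\ref{cor:rank} determines $q$ at every other frequency.

The quantities $d$, $l_1$, $l_2$ and the Gaussian $\gamma^2$ are continuous in $(\bB,\Sig,\Gam)$, so substituting \eqref{eq:ls} estimates them consistently.

\section{Numerical Illustrations}
\label{sec:illustr}

The formulas can be evaluated by hand. Both examples use Gaussian innovations with $\Sig=\bI$ and the model
\begin{equation}
\label{eq:example}
x_1(n)=w_1(n),\qquad x_2(n)=w_2(n),\qquad x_3(n)=x_1(n-1)+w_3(n),
\end{equation}
fitted with $p=1$. Here $\bH=\bI+z\be_3\be_1^T$ and $\Gam=\diag(1,1,2)$.

\begin{example}
For the existing link $x_1\rightarrow x_3$, all three forms have $\bh=(z,0,1)^T$, $d=2$ and $\rho=1/2$. Then $\bQ\bh^*=\frac12(z^*,0,-1)^T$ and $\bu=\frac12\be_1$, so $V=1/2$ and $P=(1+z^2)/4$. With $c=\cos2\pi\lambda$, formula \eqref{eq:variance} gives
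\[
\gamma^2_{\mathrm{DTF}}=\frac{1+c^2}{4},\qquad
\gamma^2_{\mathrm{DC}}=\frac{2+c^2}{4},\qquad
\gamma^2_{\iota\mathrm{DTF}}=\frac{1+c^2}{2}.
\]
The differences come entirely from estimating $\Sig$.
\end{example}

\begin{example}
\label{ex:null}
For the absent link $x_1\rightarrow x_2$, we have $\bh=\be_2$ and, taking $\bv=\be_1$, $\bu=(z,0,z^2)^T$. Hence $V=3/2$, $P=z^2+z^4/2$ and
\[
l_{1,2}=\tfrac14\bigl(3\pm\sqrt{5+4\cos4\pi\lambda}\,\bigr).
\]
At $\lambda=1/4$ the weights are $1$ and $1/2$, so $q=2$ although $p=1$. This can also be seen from the entries $\hat a_{kl}$ of $\hat\bA(1)$. At that frequency
\[
\hat H_{21}=-\mathbf{j}\,\hat a_{21}-\hat a_{23}+o_P(n_s^{-1/2}),
\]
and $\sqrt{n_s}\,\hat a_{21}$ and $\sqrt{n_s}\,\hat a_{23}$ have independent normal limits with variances $1$ and $1/2$.
\end{example}

\section{Discussion}
\label{sec:discuss}

The proof is shorter than that of \cite{BTS} for three reasons. First, the error in $\hat\bH$ is kept as a matrix, and its limiting covariance is that of a random matrix of rank one. Each linear combination needed then factors into two independent scalars, and \eqref{eq:VP} just multiplies their moments. Second, clearing the denominator of $\hat\rho-\rho$ leaves a single quadratic form whose matrix is affine in $\hat\Sig$. This replaces the quotient rule, the chain rules and the commutation matrices. Third, under $H_0$ the statistic is a multiple of the squared modulus of one complex number. A rotation of the complex plane then replaces the Hessian, the Cholesky factor and the rank inequalities.

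The individual tools are classical. The limit law of least squares in autoregressions goes back to Mann and Wald \cite{MW}, and its martingale proof is textbook material \cite{Hamilton}. Identity \eqref{eq:resolvent} is the resolvent identity. Clearing the denominator at the true value of a ratio is Fieller's device \cite{Fieller}. For the description of a complex normal variable by its variance and pseudo-variance, here $V$ and $P$, see \cite{Picinbono}. Basing the null test on the asymptotic normality of a single matrix entry is the approach of \cite{Eichler} for DTF and of \cite{Schelter} for PDC, and these are the closest precedents for Proposition~\ref{prop:null}.

What is offered here is the combination of these tools into one short proof of both laws for all three forms. The step by step comparison above is with \cite{BTS}. We have not consulted the full texts of \cite{Eichler,BTS16,RezaeiThesis,Rezaei} and claim no priority for the product formulas \eqref{eq:VP} as a means of computation.

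Finally, after proving its Proposition~3, \cite{BTS} adds a remark, without a full proof, which amounts to saying that $q=1$ whenever $p=1$. Example~\ref{ex:null} shows that this is false in general. By Corollary~\ref{cor:rank} it does hold for $K=2$ and $i\ne j$, where $p=1$ and $H_0$ force the $(i,j)$ entry of $\bA(1)$ to vanish. The proposition itself is unaffected.

\section*{\centering Appendix}
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Propositions}

For a square integrable random array $\bxi$, let $\cN[\bxi]$ be the zero mean normal law with the same covariance as $\bxi$, a complex entry being counted as two real ones. Without a time index, $(\bw,\by)$ stands for $(\bw(0),\by(0))$. The estimated inverses below exist with probability tending to one, and may be defined arbitrarily otherwise.

\subsection{Main Asymptotic Tools}

We use the theorem of Billingsley \cite{Billingsley} and Ibragimov \cite{Ibragimov}, extended from scalars to vectors by taking linear combinations.

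\begin{theorem}
\label{theo:clt}
Let $\bxi(n)$ be a stationary ergodic sequence of square integrable random vectors with $E[\bxi(n)\mid\bxi(n-1),\bxi(n-2),\dots]=\mathbf{0}$. Then $\sqrt{n_s}\,\langle\bxi\rangle\tod\cN[\bxi(0)]$.
\end{theorem}

We also use Slutsky's lemma in the following form. If random real-linear maps $\hat L$ converge in probability to a fixed map $L$, then
\begin{equation}
\label{eq:slutsky}
\mathbf{T}_{n_s}\tod\cN[\bxi]
\quad\Longrightarrow\quad
\hat L(\mathbf{T}_{n_s})\tod\cN[L(\bxi)].
\end{equation}
The maps $\hat L$ need not be independent of $\mathbf{T}_{n_s}$.

\subsection{Asymptotic Behaviour of $\hat\bH$ and $\hat\Sig$}

\begin{proposition}
\label{prop:fit}
Let $\bY=\bH\bw\by^T\Gam^{-1}\bF\bH$. Then
\begin{equation}
\label{eq:joint}
\sqrt{n_s}\,(\hat\bH-\bH,\;\hat\Sig-\Sig)\tod\cN[(\bY,\;\bw\bw^T)],
\end{equation}
and $\bY$ has zero mean and is uncorrelated with $\bw\bw^T$. For $\bv\in\mathbb{C}^K$, the scalar $\zeta(\bv)=\be_i^T\bY\bv$ satisfies
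\begin{equation}
\label{eq:moments}
E|\zeta(\bv)|^2=V(\bv),\qquad E[\zeta(\bv)^2]=P(\bv).
\end{equation}
\end{proposition}

\begin{proof}
Substituting \eqref{eq:model} in \eqref{eq:ls} gives
\[
\hat\bB-\bB=\langle\bw\by^T\rangle\hat\Gam^{-1},\qquad
\hat\Sig=\langle\bw\bw^T\rangle-(\hat\bB-\bB)\hat\Gam(\hat\bB-\bB)^T .
\]
The sequence $(\bw(n),\by(n))$ is a time invariant function of an i.i.d.\ sequence, so it is stationary and ergodic, and $\hat\Gam\to\Gam$ by the ergodic theorem. Since $\bw(n)$ is independent of the past, the pair $(\bw(n)\by^T(n),\,\bw(n)\bw^T(n)-\Sig)$ is square integrable and has zero mean given the past. Theorem~\ref{theo:clt} therefore applies to it. In particular $\hat\bB-\bB=O_P(n_s^{-1/2})$, so the last term of $\hat\Sig$ is $O_P(n_s^{-1})$, and \eqref{eq:slutsky} yields
\begin{equation}
\label{eq:varclt}
\sqrt{n_s}\,(\hat\bB-\bB,\;\hat\Sig-\Sig)\tod\cN[(\bw\by^T\Gam^{-1},\;\bw\bw^T)].
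\end{equation}

The first of the two identities is
\begin{equation}
\label{eq:resolvent}
\hat\bH-\bH=\bH(\bH^{-1}-\hat\bH^{-1})\hat\bH=\bH(\hat\bB-\bB)\bF\hat\bH .
\end{equation}
As $\hat\bH\to\bH$ in probability, \eqref{eq:slutsky} turns \eqref{eq:varclt} into \eqref{eq:joint}.

Because $\by$ has zero mean and is independent of $\bw$, we have $E[\bY\mid\bw]=\mathbf{0}$. Thus $\bY$ has zero mean and is uncorrelated with $\bw\bw^T$. Lastly, with $\bu=\bF\bH\bv$,
\[
\zeta(\bv)=(\bh^T\bw)\,(\by^T\Gam^{-1}\bu)
\]
is a product of two independent scalars. Multiplying their second moments gives \eqref{eq:moments}.
\end{proof}

\begin{remark}
\label{rem:general}
From \eqref{eq:varclt} onward, that limit is the only property of the estimates that is used. The limit of $(\hat\bB,\hat\Sig)$ from which \cite{BTS} starts is \eqref{eq:varclt} with independent $\bw\sim\cN(\mathbf{0},\Sig)$ and $\by\sim\cN(\mathbf{0},\Gam)$ (see Sec.~\ref{sec:agree}). The proofs therefore apply to every estimator and every innovation process for which that starting point is valid.
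\end{remark}

\subsection{Confidence Interval Theorem}

\begin{proposition}
\label{prop:normal}
For each form in Table~\ref{tab:forms}, $\sqrt{n_s}\,(\hat\rho-\rho)\tod\cN(0,\gamma^2)$ with $\gamma^2$ given by \eqref{eq:variance}. For Gaussian $\bw$, $\var(\bw^T\bM\bw)=2\tr[(\bM\Sig)^2]$. This term is absent if $\Sig$ is known and is used in place of $\hat\Sig$.
\end{proposition}

\begin{proof}
Put $\hat\bQ=\hat s^2\be_j\be_j^T-\rho\hat\bS$, keeping the \emph{true} value $\rho$. This matrix is real and symmetric. By \eqref{eq:dtf} and Table~\ref{tab:forms},
\[
\hat\bh^H\hat\bQ\hat\bh=\hat d\,(\hat\rho-\rho),\qquad
\bh^H\bQ\bh=0,\qquad
\bh^H(\hat\bQ-\bQ)\bh=\tr[\bM(\hat\Sig-\Sig)].
\]
Factoring $\hat\bh^H\hat\bQ\hat\bh-\bh^H\hat\bQ\bh$ as a difference of squares gives the second identity:
\begin{equation}
\label{eq:ratio}
\hat d\,(\hat\rho-\rho)
=\re\bigl[(\hat\bh-\bh)^T\hat\bQ\,(\hat\bh+\bh)^*\bigr]+\tr[\bM(\hat\Sig-\Sig)].
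\end{equation}
Here $(\hat\bh-\bh)^T=\be_i^T(\hat\bH-\bH)$, while $\hat\bQ(\hat\bh+\bh)^*\to2\bQ\bh^*$ and $\hat d\to d>0$ in probability. By \eqref{eq:slutsky} and \eqref{eq:joint},
\[
\sqrt{n_s}\,(\hat\rho-\rho)\tod
\cN\!\left[\frac{2\re\zeta(\bQ\bh^*)+\bw^T\bM\bw}{d}\right].
\]
The two summands are uncorrelated, and $(2\re\zeta)^2=2|\zeta|^2+2\re(\zeta^2)$. So \eqref{eq:moments} gives \eqref{eq:variance}.

For Gaussian $\bw$, the form $\bw^T\bM\bw$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\Sig^{1/2}\bM\Sig^{1/2}$, so its variance is $2\tr[(\bM\Sig)^2]$. If $\Sig$ is used in place of $\hat\Sig$, the trace term in \eqref{eq:ratio} is zero.
\end{proof}

\subsection{Null Hypothesis Test}

\begin{proposition}
\label{prop:null}
If $\rho=0$, then \eqref{eq:null} holds for each form in Table~\ref{tab:forms}, with either $d$ or $\hat d$ on its left side. Moreover $l_1>0$ and $l_2\ge0$, with $l_2=0$ when $\lambda\in\{0,\pm1/2\}$.
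\end{proposition}

\begin{proof}
Write $V=V(\be_j)$ and $P=P(\be_j)$. Since $H_{ij}=0$, Proposition~\ref{prop:fit} gives
\[
n_s\,\hat d\,\hat\rho=\hat s^2\,\bigl|\sqrt{n_s}\,(\hat H_{ij}-H_{ij})\bigr|^2\tod s^2|Z|^2,
\qquad Z\sim\cN[\zeta(\be_j)].
\]
The same holds with $d$, as $\hat d\to d$ in probability. Choose $\omega$ with $|\omega|=1$ and $\omega^2P=|P|$, and write $\omega Z=Z_1+\mathbf{j}Z_2$. Then $|Z|^2=Z_1^2+Z_2^2$, and \eqref{eq:moments} reads
\[
EZ_1^2+EZ_2^2=V,\qquad EZ_1^2-EZ_2^2+2\mathbf{j}\,E[Z_1Z_2]=|P| .
\]
The jointly normal variables $Z_1,Z_2$ are therefore independent, with variances $(V\pm|P|)/2$. This proves \eqref{eq:null}. Both $\bh$ and $\bu=\bF\bH\be_j$ are nonzero, so $V>0$. For $\lambda\in\{0,\pm1/2\}$ they are real, so $P=V$.
\end{proof}

This completes the proof of the limit laws. The next statement is an addition to them.

\begin{corollary}
\label{cor:rank}
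Let $\rho=0$ and $0<|\lambda|<1/2$. Then $q=1$ if $p=1$ and both row $i$ and column $j$ of $\bA(1)$ vanish off the diagonal. In all other cases $q=2$.
\end{corollary}

\begin{proof}
For a real positive definite $\mathbf{R}$, the Cauchy--Schwarz inequality applied to $\bt$ and $\bt^*$ gives $|\bt^T\mathbf{R}\bt|\le\bt^H\mathbf{R}\bt$, with equality exactly when $\bt$ is a complex multiple of a real vector. By \eqref{eq:VP}, $l_2=0$ if and only if both $\bh$ and $\bu=\bF\bH\be_j$ are such multiples. Now $z$ is not real. If $p\ge2$, then $\bu$ has two nonzero entries with ratio $z$, so $q=2$.

Let $p=1$ and $\bA=\bA(1)$, so that $\bu=z(\bI-z\bA)^{-1}\be_j$. If $\bu$ is a multiple of a real vector $\bt$, then $t_k=z(\bA\bt)_k$ for all $k\ne j$, which forces $t_k=(\bA\bt)_k=0$. Hence $\bt$ is a nonzero multiple of $\be_j$, and column $j$ of $\bA$ vanishes off the diagonal. Conversely, that condition makes $\bu$ a multiple of $\be_j$. The same argument for $\bh=(\bI-z\bA^T)^{-1}\be_i$ gives the condition on row $i$.
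\end{proof}

\subsection{Agreement with the Original Constants}
\label{sec:agree}

This subsection only translates notation. Symbols not defined above are those of \cite{BTS}, read as follows. In its formula for $\Om_{\bh}$, the matrix $\Om$ must be $\Om_{\boldsymbol{\alpha}}$ for the dimensions to match. In its $\mathbf{g}_{\bh}$, the stray $\mathbf{a}^T$ stands for $\bh^T$. Its $\boldsymbol{\Theta}_K$ is the derivative it is introduced to denote, namely the matrix of $\bX\mapsto\bI_2\otimes\bX\otimes\bI_K$.

Let $\boldsymbol{\eta}$ list the real and then the imaginary parts of $\vect\bY$. The vector $\vect(\bw\by^T\Gam^{-1})=\Gam^{-1}\by\otimes\bw$ has covariance $\Gam^{-1}\otimes\Sig=\Om_{\boldsymbol{\alpha}}$. The real matrices of $\bX\mapsto\bX\bF$ and $\bX\mapsto\bH\bX\bH$ are $\mathcal{C}$ and $-\mathcal{H}$. So $\boldsymbol{\eta}$ has covariance
\[
\mathcal{H}\mathcal{C}\Om_{\boldsymbol{\alpha}}\mathcal{C}^T\mathcal{H}^T=\Om_{\bh}.
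\]
For Gaussian $\bw$, the covariance of $\vect(\bw\bw^T)$ is $\Om_{\boldsymbol{\sigma}}$: both annihilate antisymmetric matrices, and both give the quadratic form $2\tr[(\bX\Sig)^2]$ on symmetric ones. Thus \eqref{eq:joint} is Proposition~1 of \cite{BTS}.

Substitution in the row vectors $\mathbf{g}_{\bh}$ and $\mathbf{g}_{\boldsymbol{\sigma}}$ gives
\begin{align*}
d\,\mathbf{g}_{\bh}\boldsymbol{\eta}
&=2\re\bigl[s^2Y_{ij}H_{ij}^*-\rho\,\be_i^T\bY\bS\bh^*\bigr]=2\re\zeta(\bQ\bh^*),\\
d\,\mathbf{g}_{\boldsymbol{\sigma}}\vect(\bw\bw^T)&=\bw^T\bM\bw .
\end{align*}
Taking variances shows that, for Gaussian $\bw$, \eqref{eq:variance} equals
$\mathbf{g}_{\bh}\Om_{\bh}\mathbf{g}_{\bh}^T+\mathbf{g}_{\boldsymbol{\sigma}}\Om_{\boldsymbol{\sigma}}\mathbf{g}_{\boldsymbol{\sigma}}^T$,
the variance in Proposition~2 of \cite{BTS}.

Finally, let $\mathbf{J}$ be the $2\times2K^2$ matrix with $\mathbf{J}\boldsymbol{\eta}=(\re Y_{ij},\im Y_{ij})^T$. The weights in Proposition~3 of \cite{BTS} are the nonzero eigenvalues of $\mathcal{D}=s^2(\mathbf{JL})^T(\mathbf{JL})$, where $\mathbf{L}\mathbf{L}^T=\Om_{\bh}$. These are also the nonzero eigenvalues of $s^2(\mathbf{JL})(\mathbf{JL})^T=s^2\mathbf{J}\Om_{\bh}\mathbf{J}^T$, the covariance of $s(\re Z,\im Z)^T$. The rotation by $\omega$ brings this matrix to $\diag(l_1,l_2)$. The weights therefore agree, and $q=\operatorname{rank}\mathcal{D}$.

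\end{document}
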